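\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,cite}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Mod{\mathscr M}
\def\PW{\mathsf{PW}}
\def\OF{\mathsf{OF}}
\def\T{\mathrm T}
\def\Err{\mathcal E}
\def\G{\mathcal G}
\def\eps{\varepsilon}
\def\gA{\mathsf A}
\def\gB{\mathsf B}
\def\gD{\mathsf D}
\def\gE{\mathsf E}
\def\gK{\mathsf K}
\def\gQ{\mathsf Q}
\def\gR{\mathsf R}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[1]{\par\smallskip\underline{#1}\ }

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Exponentially Accurate Dithered\\ Modulo Hysteresis Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalized modulo hysteresis model, an unfinished fold shifts the time of the next one. We show that a known periodic dither turns this feedback into resolution. Let the output be sampled with oversampling factor $\OF$ and quantized to $B$ bits. For every concave transition with Lipschitz derivative and every sampling period above $3/2$ times its duration, a suitably attenuated bandlimited input is determined up to the relative error $2^{-(B-C)(\OF-C)}$, provided that $B,\OF\ge C$. The constant $C$ depends only on the encoder and the sampling period, and it also bounds the number of folds per sample. No front end that is decoded from finite windows improves on the leading exponent $B\cdot\OF$. For the linear transition and sufficiently long sampling periods, the same rate holds without attenuation for slope-limited inputs, whose amplitude may grow linearly in $\OF$. If the folding times ignore the transient, the relative error is at least of order $2^{-B}\OF^{-2}$ for every gain and dither that keep the slope of the encoder input bounded.
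\end{abstract}

\section{Introduction}

A signal in the Paley--Wiener space $\PW_\Omega$ has $\Omega/\pi$ degrees of freedom per unit time. An analog-to-digital converter (ADC) with sampling period $\T$ and $B$ bits per sample therefore spends $B\cdot\OF$ bits on each of them, where $\OF=\frac{\pi}{\Omega\T}$. Entropy arguments~\cite{KT} limit the ratio of error to amplitude to about $2^{-B\cdot\OF}$, and quantizing the samples directly falls far short of this limit.

Unlimited sampling~\cite{BKR} places the ideal modulo encoder
\begin{equation*}
\Mod_\lambda u(t)=u(t)-2\lambda\Bigl\lfloor\frac{u(t)+\lambda}{2\lambda}\Bigr\rfloor
\end{equation*}
in front of the ADC, so that a large input can be resolved by a quantizer of range $[-\lambda,\lambda]$. Recovery is possible for every $\OF>1$~\cite{RO} and is stable under an energy bound~\cite{RS}. For Gaussian inputs, Ordentlich et al.~\cite{Ordentlich} showed that this architecture comes close to the rate-distortion limit, with an error that is exponentially small in $\OF$; see also~\cite{Boufounos}.

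A physical fold takes a positive time $\alpha$. Florescu, Krahmer and Bhandari~\cite{FKB} modelled this by an operator $\Mod_H$ whose folding times are still those of an instantaneous encoder. Beckmann and Jeschke~\cite{BJ25,BJ} introduced the operator $\Mod_\lambda^{h,j_\alpha}$, which allows a general transition $j_\alpha$ and folds when its actual output reaches $\pm\lambda$. The accuracy that such encoders can attain is not settled by these works:
\begin{enumerate}[label=\Roman*)]
\item the accuracy in~\cite{Ordentlich} comes from an exponentially large gain, which forces a continuous-time encoder to fold exponentially often;
\item the thresholding guarantee in~\cite{FKB} needs several samples between folds, which limits the gain to $O(\OF)$;
\item the guarantees for $\Mod_\lambda^{h,j_\alpha}$ in~\cite{BJ} assume exact samples, and the noise performance is left open there.
\end{enumerate}

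We ask how accurate an encoder can be if it folds only a bounded number of times per sample. As in~\cite{Ordentlich}, we allow a gain and a known dither, and the samples are perturbed after the encoder. Our noise is arbitrary but bounded by $\eps$, so that a $B$-bit quantizer corresponds to $\eps=2^{-B}\lambda$. The answers for the two operators turn out to differ exponentially. The feedback between folds, which causes endless folding in~\cite{BJ}, lets a folding time store and amplify an analog value.

\paragraph*{Contribution}
Fix the encoder and the ratio $\T/\alpha$. Below, $C$ and $c$ depend only on these, and $\eps\le\lambda/C$, $\OF\ge C$. We prove that
\begin{enumerate}[label=\roman*)]
\item for concave transitions with Lipschitz derivative and $\T>\frac32\alpha$, the operator $\Mod_\lambda^{h,j_\alpha}$ with an attenuator and a periodic dither of bounded slope attains the relative error $(C\eps/\lambda)^{\OF-C}$ with at most $C$ folds per sample (Theorem~\ref{thm:general});
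\item for the linear transition and sufficiently large $\T/\alpha$, the error $\lambda(C\eps/\lambda)^{\OF-C}$ is attained without attenuation for all $g\in\PW_\Omega$ with $\alpha\|g'\|_\infty\le\eps$, which includes amplitudes proportional to $\OF$ (Theorem~\ref{thm:linear});
\item as $\OF\to\infty$, the rate in i) is within a constant number of bits per sample of the best rate for any front end with range $[-\lambda,\lambda]$ that is decoded from finite windows (Proposition~\ref{prop:entropy});
\item for $\Mod_H$ with a Lipschitz transition and for $\Mod_\lambda$, every gain and dither that keep the input slope below $L\lambda/\T$, $L\ge1$, leave a relative error of at least $c\,(\eps/\lambda)(L\cdot\OF)^{-2}$ (Theorem~\ref{thm:independent}).
\end{enumerate}
The upper bounds hold for every admissible reconstruction that is consistent with the data. They assume that the encoder and the dither are known exactly, and they do not reduce noise that enters before the encoder.

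Exponential accuracy is known for $\Sigma\Delta$ modulators~\cite{Gunturk,DGK} and for algorithmic converters such as the $\beta$-encoder~\cite{DDGV}. From the latter we take the principle of repeatedly removing a digit and amplifying the remainder. Recording the remainders rather than the digits goes back to chaotic analog codes~\cite{CW}. Computation with threshold crossing times is familiar from spiking neurons~\cite{Maass}, and the observation that a sample on a transient locates the fold is due to~\cite{FKB}. A deterministic dither is also used in~\cite{CDL}, where the error is $O(1/\OF)$ and becomes exponential in the bit rate after compression. What is new here is that a single modulo hysteresis encoder carries out the whole algorithm, with no integrator, hold circuit or amplifier added.

\paragraph*{Paper overview}
Section~\ref{sec:model} describes the model and two tools. Section~\ref{sec:upper} constructs the dithers. Section~\ref{sec:lower} contains the lower bounds and compares the operators, and Section~\ref{sec:conclusion} lists what remains open.

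\section{Dithered Modulo Hysteresis Operators}\label{sec:model}

All signals are real valued. Let $\lambda>0$, $0<h<2\lambda$ and $\delta=2\lambda-h$. A \emph{folding function} $j_\alpha$ with $\alpha>0$ is a continuous function that equals $0$ on $(-\infty,0]$ and $1$ on $[\alpha,\infty)$. We call it \emph{regular} if it is concave on $[0,\infty)$, less than $1$ on $[0,\alpha)$, and has a Lipschitz derivative on $(0,\alpha)$. The linear transition $t/\alpha$ and the parabolic transition $1-(1-t/\alpha)^2$ of~\cite{BJ} are regular.

\begin{definition}[\cite{BJ}]
Let $u$ be Lipschitz with $|u(\tau_0)|<\lambda$. Starting from $\kappa_0=\tau_0$ and $\zeta_0=u$, set
\begin{equation}\label{eq:encoder}
\begin{gathered}
\kappa_{n+1}=\inf\{t>\kappa_n\mid|\zeta_n(t)|\ge\lambda\},\\
\zeta_{n+1}=\zeta_n-\delta\sgn(\zeta_n(\kappa_{n+1}))\,j_\alpha(\cdot-\kappa_{n+1}),
\end{gathered}
\end{equation}
with $\zeta_{n+1}=\zeta_n$ if $\kappa_{n+1}=\infty$. Then $\Mod_\lambda^{h,j_\alpha}u=\lim_n\zeta_n$ on $[\tau_0,\infty)$. Further, $\Mod_Hu=u-\delta\sum_ns_nj_\alpha(\cdot-\tau_n)$, where the times $\tau_n$ and signs $s_n$ are obtained from~\eqref{eq:encoder} with the unit step in place of $j_\alpha$.
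\end{definition}

We study the front end
\begin{equation*}
Yg=\Mod_\lambda^{h,j_\alpha}(\gamma g+d)
\end{equation*}
with gain $\gamma>0$ and a Lipschitz dither $d$ that has a period in $\T\N$ and satisfies $d(0)=0$. The encoder is started $k$ periods before time $0$. In our constructions the output on any half-line $[t,\infty)$ is the same for all large $k$, and $Yg$ denotes this output.

Write $\G_A=\{g\in\PW_\Omega\mid\|g\|_\infty\le A\}$. Under noise of size $\eps$, two inputs can lead to the same data exactly if their samples differ by at most $2\eps$.

\begin{definition}
For $\Lambda>0$, consider the supremum of $|g(t)-\tilde g(t)|$ over all $t\in\R$ and $g,\tilde g\in\G_A$ such that
\begin{equation}\label{eq:close}
|Yg(k\T)-Y\tilde g(k\T)|\le2\eps
\end{equation}
whenever $|k\T-t|\le\Lambda$. The \emph{worst-case error} $\Err(Y)$ is the limit of this supremum as $\Lambda\to\infty$.
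\end{definition}

Any element of $\G_A$ that is consistent with all noisy samples is uniformly within $\Err(Y)$ of the input. Conversely, no decoder that estimates $g(t)$ from a window of fixed length guarantees an error below $\Err(Y)/2$.

In the rest of this section and in the proofs of Section~\ref{sec:upper}, we rescale time and amplitude so that $\alpha=1$ and $J=\delta j_\alpha$ has $J'(0+)=1$. We also write $g$ for $\gamma g$.

\subsection{Dithers composed of gates}

Fix $0<W<\min\{\lambda,1\}/4$. A \emph{gate} $p$ has a centre $t_p$, a sign $s_p$, a multiplicity $m_p\in\N_0$ and a Lipschitz \emph{profile} $P_p$ on $[-W_p,W_p]$. Here $W_p\le W$, with equality unless stated otherwise. The gate \emph{has slope} $\mu$ if $P_p(x)=\mu x$. Its \emph{window} is $[t_p-W_p,t_p+W_p]$ and its \emph{slot} is $[t_p-2W,t_p+2W]$. Different slots have disjoint interiors.

Let $z$ be the continuous function that vanishes outside the slots, satisfies
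\begin{equation*}
z(t_p+x)=s_p\bigl(\lambda+P_p(x)-m_pJ(x)\bigr),\qquad|x|\le W_p,
\end{equation*}
and is affine on the two remaining pieces of each slot, which we call \emph{links}. The dither is
\begin{equation*}
d=z+\sum\nolimits_ps_pm_pJ(\cdot-t_p).
\end{equation*}
We place gates in a \emph{block} $[0,N\T]$ so that all their transients end inside it, and repeat them with reversed signs in $[N\T,2N\T]$. Then $d(0)=d(2N\T)=0$, and we extend $d$ periodically. Since the encoder is odd, it suffices to analyse one block.

If each gate $p$ causes $M_p$ folds of sign $s_p$ at time $t_p+x_p$ and no other folds occur, then the output is $z+w$ with the \emph{deviation}
\begin{equation}\label{eq:deviation}
w=g+\sum\nolimits_ps_p\bigl(m_pJ(\cdot-t_p)-M_pJ(\cdot-t_p-x_p)\bigr).
\end{equation}
Let $w_p$ be given by~\eqref{eq:deviation} with only the gates before $p$, and set
\begin{equation*}
F_p(x)=P_p(x)+s_pw_p(t_p+x).
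\end{equation*}

\begin{lemma}\label{lem:gate}
Assume that~\eqref{eq:deviation} holds up to the window of $p$, that $F_p(-W_p)<0$ and that $F_p>-2\lambda$. If $F_p$ has no zero, the window contains no fold. Suppose instead that its first zero is $x_p<W_p$ and that, almost everywhere, either
\begin{enumerate}[label=(\alph*)]
\item $-1\le F_p'<J'(2W)$, in which case we set $M_p=1$, or
\item $j_\alpha$ is linear and $M_p-1<F_p'<M_p$ for some $M_p\in\N$.
\end{enumerate}
Then the window contains exactly $M_p$ folds, all of sign $s_p$ and at time $t_p+x_p$. At its other points the output lies in $(-\lambda,\lambda)$.
\end{lemma}

\begin{proof}
Before the first fold, the output at $t_p+x$ is $s_p(\lambda+F_p(x))$. After $i$ folds at $t_p+x_p$, the function $F_p$ is replaced by $F_p-iJ(\cdot-x_p)$. For $1\le i<M_p$ this is positive to the right of $x_p$, so~\eqref{eq:encoder} produces another fold at the same time. For $i=M_p$ it lies in $[-4W,0)$ on $(x_p,W_p]$.
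\end{proof}

On each link of our constructions, $w$ has Lipschitz constant at most $2$, and $z$ either vanishes or has slope of modulus greater than $2$. In the latter case the output moves monotonically between a value of $w$ and its value at the end of the window. Hence \emph{no fold occurs outside the windows as long as $|w|<\lambda$ there}, and we can verify~\eqref{eq:deviation} gate by gate.

When comparing two inputs $g$ and $\tilde g$, we write $f=g-\tilde g$ and denote other differences by $\Delta$. If both inputs fold at $p$, then $F_p(x_p)=\tilde F_p(\tilde x_p)=0$ gives
\begin{equation}\label{eq:compare}
\theta_p\,\Delta x_p=-s_p\,\Delta w_p(t_p+x_p),
\end{equation}
where $\theta_p$ is the difference quotient of $\tilde F_p$ between the two zeros. A gate of small slope is thus an amplifier.

Digits are removed by a ripple. Let $\beta=K\eps$ for a large constant $K$, and let $r$ be the $\beta$-periodic function with
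\begin{equation*}
r(x)=\tfrac x3\ \text{ on }[0,\tfrac34\beta],\qquad r(x)=\beta-x\ \text{ on }[\tfrac34\beta,\beta].
\end{equation*}
Then $0\le r\le\beta/4$. If $F_p$ decreases strictly wherever $r$ decreases, its first zero lies in $[i\beta,(i+\frac34)\beta]$ for an integer $i$, which we call the \emph{digit}. Two inputs with $|\Delta x_p|<\beta/4$ have the same digit.

\subsection{From blocks to bandlimited signals}

Both constructions yield the following estimates on a block $[t_0,t_0+N\T]$. There are $\xi_1,\dots,\xi_{N-1}\ge0$ with
\begin{equation}\label{eq:block}
\begin{gathered}
|f(t_0)|\le C_0(\xi_1+\varrho),\qquad\xi_{N-1}\le C_0,\\
\xi_i\le C_0\eps\bigl(\xi_{i+1}+|f(t_0+i\T)|\bigr)+C_0\varrho
\end{gathered}
\end{equation}
for $1\le i\le N-2$. Here $\varrho$ is the Lipschitz constant of $f$ on the block, and $C_0\ge1$ is independent of $\eps$ and $N$.

\begin{lemma}\label{lem:block}
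There is $C=C(C_0,\T)$ such that for $\eps\le1/C$ and $\OF\ge C$ one can choose $N\ge3$ with the following properties. If $f\in\PW_\Omega$ satisfies~\eqref{eq:block} on every block, then
\begin{equation*}
\|f\|_\infty\le(C\eps)^{\OF-C}.
\end{equation*}
The same bound holds for $\limsup_\nu|f_\nu(t_\nu)|$ if the functions $f_\nu\in\PW_\Omega$ are uniformly bounded and $f_\nu$ satisfies~\eqref{eq:block} on all blocks within distance $\nu$ of $t_\nu$.
\end{lemma}

\begin{proof}
Let $4C_0^2\eps\le1$. Iterating~\eqref{eq:block} and using $|f(t_0+i\T)|\le|f(t_0)|+i\T\varrho$ gives
\begin{equation*}
\xi_1\le C_0(C_0\eps)^{N-2}+2C_0\eps|f(t_0)|+(\T+2C_0)\varrho.
\end{equation*}
With $C_1=2C_0(\T+2C_0+1)$ it follows that
\begin{equation}\label{eq:point}
|f(t_0)|\le2C_0^2(C_0\eps)^{N-2}+C_1\varrho.
\end{equation}
A real entire function of exponential type $\Omega$ that is bounded on $\R$ satisfies $f'^2+\Omega^2f^2\le\Omega^2\|f\|_\infty^2$ there~\cite{DS}. Thus $\varrho\le\Omega\|f\|_\infty$, and $\arccos(f/\|f\|_\infty)$ is $\Omega$-Lipschitz. For $N<\OF$ the latter implies
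\begin{equation*}
\sup_{t_0\in N\T\Z}|f(t_0)|\ge\|f\|_\infty\cos\frac{\pi N}{2\,\OF}\ge\|f\|_\infty\frac{\OF-N}{\OF}.
\end{equation*}
Choose $N=\lfloor\OF-\pi C_1/\T-1\rfloor$. Then~\eqref{eq:point} yields $\|f\|_\infty\le2C_0^2\,\OF\,(C_0\eps)^{N-2}$, which is at most $(C\eps)^{\OF-C}$ for large $C$.

For the second claim, translate by multiples of $N\T$ so that the $t_\nu$ are bounded. The $f_\nu$ form a normal family. Every locally uniform limit is bounded, has exponential type at most $\Omega$, and satisfies~\eqref{eq:point} on all blocks, since the derivatives converge as well. The argument above applies to this limit.
\end{proof}

\section{Exponential Accuracy from Transient Dependent Folding Points}\label{sec:upper}

\subsection{Regular folding functions}

In our first construction, the displacement $x_p$ of one fold is handed on to the next fold through its transient. Once per sampling interval, a rounded copy of the displacement is subtracted from it and the remainder is amplified by a factor of order $\lambda/\eps$.

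\begin{theorem}\label{thm:general}
Let $j_\alpha$ be regular and $\T>\frac32\alpha$. There is a constant $C$, depending only on $h/\lambda$, $\T/\alpha$ and the shape of $j_\alpha$, such that for $0<\eps\le\lambda/C$ and $\OF\ge C$ there is a periodic dither with
\begin{equation}\label{eq:dither}
\|d\|_\infty+\T\|d'\|_\infty\le C\lambda
\end{equation}
and the following property. For every $A>0$, the front end with gain $\gamma=\eps/A$ folds at most $C$ times per sampling interval on inputs from $\G_A$, and
\begin{equation*}
\Err(Y)\le A\,(C\eps/\lambda)^{\OF-C}.
\end{equation*}
\end{theorem}

\begin{proof}
We may assume $\Omega\le1$, so that the scaled inputs satisfy $\|g\|_\infty\le\eps$ and $\|g'\|_\infty\le\eps$. We fix small constants $\eta$, $W$, $\omega$ in this order, then the constant $K$, and finally take $\eps$ small. Terms $o(1)$ can be made as small as we wish by these choices. Constants implied by $O(\cdot)$ are independent of $\omega$, $K$, $\eps$ and $N$.

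\step{Step 1: Schedule.}
Choose an integer $q\ge3$ with $\T<q<2\T$, and set $b=J'(\T/q)>0$ and $\ell=(\T-\eta)/q$. For small $\eta$ we have $\frac12<\ell<\ell+\eta<1$. Place a gate $\gA_i$ at $i\T-\frac12$ for $1\le i\le N-1$. Between $\gA_i$ and $\gA_{i+1}$ place gates $\gB$, $\gQ$, $\gD$ and $q-3$ further gates, in this order. The distance from $\gB$ to $\gQ$ is $\eta$, and all other distances between neighbours are $\ell$. All multiplicities are $1$ and the signs alternate. The gates $\gA_i$ have a small slope $a$, the profile of $\gQ$ is defined below, and the remaining gates have slope $\frac23$.

Put $\Psi(t,y)=J(t)-J(t-y)$. A gate $p$ with a single fold contributes $s_p\Psi(\cdot-t_p,x_p)$ to $w$. This is bounded by $|x_p|$ and vanishes after time $t_p+1+|x_p|$. Since $2\ell>1$, we obtain for small $W$
\begin{align*}
F_\gQ(x)&=P_\gQ(x)-\Psi(\eta+x,x_\gB)+\Psi(\ell+\eta+x,x_\gA)\pm g,\\
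F_\gD(x)&=\tfrac23x-\Psi(\ell+x,x_\gQ)+\Psi(\ell+\eta+x,x_\gB)\pm g,\\
F_p(x)&=P_p(x)-\Psi(\ell+x,x_{p-1})\pm g\quad\text{otherwise}.
\end{align*}
Here $g$ is evaluated at $t_p+x$, and the term with $\Psi$ is absent for $\gA_1$. At the arguments that occur, $\partial_t\Psi(t,y)=O(|y|)$ because $J'$ is Lipschitz. Moreover, $\partial_y\Psi=1+o(1)$ at the lag $\eta$ and $\partial_y\Psi=b+o(1)$ at the lags $\ell$ and $\ell+\eta$.

\step{Step 2: The profile of $\gQ$.}
We first make the transients of $\gB$ and $\gQ$ cancel at $\gD$ when $g=0$. By the implicit function theorem, the equations
\begin{equation*}
\tfrac23X=\Psi(\ell+X,y),\qquad\Psi(\ell,Z)=\Psi(\ell+\eta,X)
\end{equation*}
define $C^1$ functions $X(y)$ and $Z(y)$ near $0$. Both vanish at $0$ and have derivative $\frac32b+o(1)$. Hence
\begin{equation*}
P^0(Z(y))=\Psi(\eta+Z(y),X(y))-\Psi(\ell+\eta+Z(y),y)
\end{equation*}
defines a $C^1$ function on $[-W,W]$ if $W$ is small. It satisfies $P^0(0)=0$, and its derivative is $(\frac32b-b)/(\frac32b)+o(1)=\frac13+o(1)$. We set $P_\gQ=P^0+r$. This profile has derivative $\frac23+o(1)$ where $r$ rises and $-\frac23+o(1)$ where $r$ falls.

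\step{Step 3: One input.}
We show by induction that every gate folds once, that $|x_{\gA_i}|\le\omega$, and that all displacements are $O(\omega)$. While this holds, $w$ is $O(\omega)$, and so are the Lipschitz constants of $w_p$ on the slot of $p$ and of $w$ on the links. Then no fold occurs outside the windows. At gates other than the $\gA_i$ we have $F_p(-W)<0<F_p(W)$, and Lemma~\ref{lem:gate}(a) applies.

Let $y=x_{\gA_i}$ with $|y|\le\omega$. Since $F_\gB'\ge\frac12$ and $|F_\gB(X(y))|\le\eps$, we have $x_\gB=X(y)+O(\eps)$. Therefore $F_\gQ$ differs by $O(\beta)$ from
\begin{equation*}
P^0(x)-\Psi(\eta+x,X(y))+\Psi(\ell+\eta+x,y),
\end{equation*}
which has derivative $\frac13+o(1)$ and vanishes at $Z(y)$. This gives $x_\gQ=Z(y)+O(\beta)$. The definition of $Z$ now shows $F_\gD(0)=O(\beta)$. Thus $x_\gD=O(\beta)$, and the same holds for the $q-3$ further gates.

Consequently, on the slot of $\gA_{i+1}$ both $|w_p|$ and the Lipschitz constant of $w_p$ are at most $C_2\beta$ with $1\le C_2=O(1)$. This is also true at $\gA_1$, where $w_p=g$. We set $a=2C_2\beta/\omega$, which is at most $\frac12$ for small $\eps$. Then $F_p'\in[\frac a2,\frac{3a}2]$ and $F_p(-\omega)<0<F_p(\omega)$, so Lemma~\ref{lem:gate}(a) completes the induction.

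There are $q+1$ folds per sampling interval at most, and the output on a block does not depend on earlier blocks. The signs alternate and all slopes are bounded independently of $\eps$ and $N$, so~\eqref{eq:dither} holds.

\step{Step 4: Two inputs.}
Let $g,\tilde g$ satisfy~\eqref{eq:close} on the block. At time $i\T$ only the transient of $\gA_i$ is unfinished, and the sample is $g(i\T)\pm\Psi(\frac12,x_{\gA_i})$. As $|f|\le2\eps$, we obtain $\Delta x_{\gA_i}=O(\eps)$ for all $i$.

Let $\varphi\le2\eps$ be the maximum of $|f|$ from the slot of $\gA_i$ to that of $\gA_{i+1}$. Applying~\eqref{eq:compare} to $\gB$, to $\gD$, and to the gates after $\gD$ gives
\begin{align}
\Delta x_\gB&=(\tfrac32b+o(1))\Delta x_{\gA_i}+O(\varphi),\label{eq:dB}\\
\Delta x_\gD&=(\tfrac32b+o(1))\Delta x_\gQ\notag\\
&\qquad-(\tfrac32b+o(1))\Delta x_\gB+O(\varphi),\label{eq:dD}\\
\Delta x_\gD&=O(a|\Delta x_{\gA_{i+1}}|+\varphi).\label{eq:dA}
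\end{align}
Together these imply $\Delta x_\gQ=O(\eps)$. We fix $K$ so large that this forces $|\Delta x_\gQ|<\beta/4$. The digits then agree, so $\theta_\gQ=\frac23+o(1)$ and
\begin{align*}
(\tfrac23+o(1))\Delta x_\gQ&=(1+o(1))\Delta x_\gB\\
&\qquad-(b+o(1))\Delta x_{\gA_i}+O(\varphi).
\end{align*}
By~\eqref{eq:dB}, this means $\Delta x_\gQ=(\frac12+o(1))\Delta x_\gB+O(\varphi)$. Inserting it into~\eqref{eq:dD} yields $\Delta x_\gD=-(\frac98b^2+o(1))\Delta x_{\gA_i}+O(\varphi)$, and~\eqref{eq:dA} gives
\begin{equation*}
\Delta x_{\gA_i}=O(a|\Delta x_{\gA_{i+1}}|+\varphi).
\end{equation*}
Set $\xi_i=a|\Delta x_{\gA_i}|\le1$. By~\eqref{eq:compare}, $|f|\le\frac32\xi_1$ at the first fold of the block. Since $a$ is a fixed multiple of $\eps$ and $\varphi\le|f(i\T)|+\T\varrho$, we have proved~\eqref{eq:block}. Lemma~\ref{lem:block} and division by $\gamma$ finish the proof, after enlarging $C$.
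\end{proof}

The folds in this construction are at least $\eta-2W$ apart. Theorem~\ref{thm:general} therefore also holds for the delayed operator $\Mod_{\lambda,\sigma}^{h,j_\alpha}$ of~\cite{BJ}, which blocks folding for a time $\sigma$ after each fold, whenever $\sigma\le\alpha/C$. If $\T\le\frac32\alpha$, we can apply the theorem to every $k$-th sample with $k=\lceil2\alpha/\T\rceil$. The bound then holds with $\OF/k$ in place of $\OF$.

\subsection{Linear folding and high dynamic range}

Theorem~\ref{thm:general} obtains its dynamic range by attenuation. We now show that with the linear transition of~\cite{FKB,BJ25}, the encoder can extract digits while it also folds a large input into its range.

\begin{theorem}\label{thm:linear}
Let $j_\alpha(t)=t/\alpha$ on $[0,\alpha]$. There is $T_0=T_0(h/\lambda)$ such that for $\T\ge T_0\alpha$ the following holds with $C=C(h/\lambda,\T/\alpha)$. For $0<\eps\le\lambda/C$ and $\OF\ge C$ there is a periodic, piecewise linear dither satisfying~\eqref{eq:dither} such that the front end with $\gamma=1$ folds at most $C$ times per sampling interval for all
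\begin{equation*}
g\in\PW_\Omega\quad\text{with}\quad\alpha\|g'\|_\infty\le\eps.
\end{equation*}
If two such inputs satisfy~\eqref{eq:close} for all $k\in\Z$, then
\begin{equation*}
\|g-\tilde g\|_\infty\le\lambda\,(C\eps/\lambda)^{\OF-C}.
\end{equation*}
\end{theorem}

By Bernstein's inequality, the admissible inputs include $\G_A$ with $A=\frac{\eps\T}{\pi\alpha}\OF$. In the proof, a steep gate $\gE$ cancels the input for the duration of one transient. The digit is removed during this time, and two gates $\gD_1,\gD_2$ carry the remainder to the next gate $\gE$. Two gates $\gK^\pm$ fold only if the input has drifted too far.

\begin{table*}[t]
\caption{One cycle in the proof of Theorem~\ref{thm:linear}. A star marks the expiry of a gate, one time unit after its centre. Starred entries in the first row belong to the previous cycle. The state $v$ is read at time $1+4S$.}
\label{tab:cycle}
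\centering
\begin{tabular}{lcccccccccccc}
\toprule
$i$&1&2&3&4&5&8&9&10&11&12&13&14\\
\midrule
time $iS$&$\gK^+$&$\gK^-$&&&&$\gR^*$&$\gE$&$\gD_1^*$&$\gB$&$\gQ$&$\gD_2^*$&$\gA$\\
time $1+iS$&$(\gK^+)^*$&$(\gK^-)^*$&$\gR$&$v$&$\gD_1$&$\gD_2$&$\gE^*$&&$\gB^*$&$\gQ^*$&&$\gA^*$\\
\bottomrule
\end{tabular}
\end{table*}

\begin{proof}
After normalization, $\delta=1$, $\lambda>\frac12$, $J(t)=t_+-(t-1)_+$ and $\|g'\|_\infty\le\eps$. Let $q=\lceil\T/2\rceil+1$ and define $S$ by $\T/q=2-5S$. Then $0<S<2/\T$, so by the choice of $T_0$ we may take $S$ to be a small fraction of $\min\{1,\lambda-\frac12\}$. Set $W=S/4$ and $\omega=W/1000$, and fix an integer $m\ge\lambda/W+1/\omega+2$. We then fix $K$ and finally take $\eps$ small. Constants implied by $O(\cdot)$ are independent of $K$, $\eps$ and $N$, and those in $O(S)$ are absolute.

\step{Step 1: Schedule.}
A block contains consecutive cycles $\nu=0,\dots,(N-2)q$ of length $2-5S$, each arranged as in Table~\ref{tab:cycle}. The \emph{state} $v$ of a cycle is the value of $w$ at its local time $1+4S$, where $z=0$. We align this time with $\T+\nu\T/q$, so that the states of the cycles $0,q,2q,\dots$ are samples.

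The gates $\gE$ and $\gR$ have multiplicity $m$ and slopes $m-2\eps$ and $m-\frac12$, respectively. For these two gates $W_p$ is $\lambda$ divided by the slope, so that $z$ vanishes on the left link. The gates $\gB,\gQ,\gA,\gD_1,\gD_2$ have multiplicity $1$, and $\gB,\gD_1,\gD_2$ have slope $\frac12$. All these gates have sign $(-1)^\nu$. There are three kinds of cycles.
\begin{itemize}
\item The \emph{loading cycle} $\nu=0$ contains only $\gE,\gR,\gD_1,\gD_2$, and here $\gE$ has slope $m-\frac12$.
\item In the \emph{digit cycles} $\nu=q,2q,\dots$, we take $P_\gQ(x)=\frac x2+r(x)$, and $\gA$ has slope $a=2\beta/W$. The gates $\gK^\pm$ have sign $\pm1$, multiplicity $0$ and profile $-\frac12(1+|x|)$.
\item In the remaining \emph{relay cycles}, $\gQ$ has slope $\frac56$, $\gA$ has slope $\frac12$, and $\gK^\pm$ are absent.
\end{itemize}
The dither satisfies~\eqref{eq:dither}. Since $q\ge2$, every digit cycle is preceded by a relay cycle.

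\step{Step 2: The action of a gate.}
Gate $p$ contributes $V_p(t)-V_p(t-1)$ to~\eqref{eq:deviation}, where
\begin{equation*}
V_p(t)=s_p\bigl(m_p(t-t_p)_+-M_p(t-t_p-x_p)_+\bigr).
\end{equation*}
Thus it acts in its window and again, with opposite sign, at its expiry. By Table~\ref{tab:cycle} no expiry falls into a slot, so $w_p-g$ is affine on the slot of $p$, with an integer slope $e$. We will see that $|e|\le1$ always, and that $e=0$ at the gates of multiplicity $1$.

Suppose that $p$ has slope $\mu$ and that $|w_p|<\mu W_p$ on its window. Then Lemma~\ref{lem:gate}(b) applies with $M_p=m_p+s_pe$. From the end of the window to the next event, $w-g$ is constant and
\begin{equation}\label{eq:law}
w=w_p(t_p)+s_pM_px_p+O(\eps).
\end{equation}
If $\mu\ge\frac12$, the equation $F_p(x_p)=0$ turns this into
\begin{equation*}
w=\Bigl(1-\frac{M_p}{\mu+s_pe}\Bigr)w_p(t_p)+O(\eps).
\end{equation*}
For the slopes $\frac12$, $\frac56$, $m-\frac12$ and $m-2\eps$, the factor is
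\begin{equation}\label{eq:factors}
-1,\qquad-\tfrac15,\qquad-\tfrac1{2M_p-1},\qquad O(\eps),
\end{equation}
respectively.

\step{Step 3: One input.}
Let $n$ be the signed number of folds caused so far by the gates $\gK^\pm$. We show by induction that
\begin{equation}\label{eq:invariant}
|v|\le\omega,\qquad|g-n|\le\tfrac12+4\omega,
\end{equation}
and that the gates of a cycle, once expired, contribute to $w$ exactly minus the change of $n$ in that cycle. Since $g$ vanishes at $-\infty$, we can start with $n=0$. In a loading cycle $w_\gE=g-n$, and $|v|\le\omega$ follows from~\eqref{eq:factors} and the choice of $m$.

Now let $v$ be the state of a cycle, and let $v'$ be that of the next. By~\eqref{eq:factors}, after their windows
\begin{equation*}
V_{\gD_1}=-2v+O(\eps),\qquad V_{\gD_2}=2v+O(\eps).
\end{equation*}
The gate $\gE$ of the next cycle sets $w$ to $O(\eps)$. Up to errors $O(\eps)$, the deviation is then $2v$ after $\gD_1^*$ and $-2v$ after $\gB$. In a relay cycle it continues as $\frac25v$ after $\gQ$, $-\frac85v$ after $\gD_2^*$ and $\frac85v$ after $\gA$. Hence
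\begin{equation}\label{eq:relay}
v'=-\frac{8\,v}{5(2m-1)}+O(\eps),
\end{equation}
and $|V_\gR+V_{\gD_1}+V_{\gD_2}|\le3\omega$ after the windows of these three gates.

A digit cycle therefore begins with $|w-(g-n)|\le3\omega$ and $e=0$, so that $|w|\le\frac12+7\omega$. At most one of the gates $\gK^\pm$ folds, because $w$ stays near $\frac12$ up to $\gK^-$ if $\gK^+$ has folded. By Lemma~\ref{lem:gate}(a), such a fold is single, and its displacement lies in $[-14\omega,0]$. Let $s\in\{0,\pm1\}$ be its sign, with $s=0$ if there is none. If $s=0$, then $\pm w<\frac12$ at the centre of $\gK^\pm$. Otherwise $sw\ge\frac12$ at the fold, and $n$ changes by $s$. In both cases $|g-n|\le\frac12+3\omega+O(\eps)$ afterwards. The next digit cycle follows within time $3\T$, so the second bound in~\eqref{eq:invariant} persists.

In this cycle $\gE$ meets the slope $e=-s$ and removes it. At $\gQ$, Lemma~\ref{lem:gate}(a) gives a single fold, so~\eqref{eq:law} holds with $s_\gQ x_\gQ=4v-2s_\gQ r(x_\gQ)+O(\eps)$. After $\gD_2^*$ we are left with
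\begin{equation*}
w_\gA=-2s_\gQ r(x_\gQ)+O(\eps).
\end{equation*}
For large $K$ this gives $|w_\gA|\le\beta$ and $|x_\gA|\le W/2$. If $s\ne0$, the fold of $\gK^\pm$ expires at a time between $S$ and $3S$ before $\gR$, and from then on $w-g$ has slope $s$. Hence
\begin{equation}\label{eq:classes}
\begin{aligned}
|w_\gR(t_\gR)|&\le W&&\text{if }s=0,\\
3W\le s\,w_\gR(t_\gR)&\le4S&&\text{if }s\ne0.
\end{aligned}
\end{equation}
The gate $\gR$ removes the slope $e=s$, and $|v'|\le\omega$ by~\eqref{eq:factors}. Once expired, the gates $\gK^\pm$, $\gE$ and $\gR$ contribute $-s+s-s=-s$ to $w$, and the others contribute $0$, as claimed.

It remains to check that $|w|<\lambda$ outside the windows and that $|w_\gE|<\lambda$ on the window of $\gE$. On the slot of $\gE$, the function $V_\gE$ is within $O(S)$ of a monotone function running from $0$ to $-w_\gE(t_\gE)$. Every other $V_p$ is $O(S)$ on its slot. Between $\gE$ and $\gE^*$ we have seen that $w=O(S)$. In a cycle without a fold of $\gK^\pm$, the expiry $\gE^*$ brings $w$ back to $g-n+O(S)$, where it stays until the next gate $\gE$. If $s\ne0$, then $w_\gE=\frac s2+O(S)$. In local time we then have $w(t)=\frac s2-s(t-1)+O(S)$ from $\gE^*$ until $\gR^*$ at $t=2+3S$, and $w=g-n+O(S)$ afterwards. In all cases $|w|\le\frac12+O(S)<\lambda$.

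This completes the induction and bounds the number of folds. At the ends of a block all gates have expired, and $n=0$ in the remote past. The output therefore does not depend on a sufficiently early starting time.

\step{Step 4: Two inputs take the same decisions.}
Let $g,\tilde g$ satisfy~\eqref{eq:close} for all $k$. By~\eqref{eq:factors} and~\eqref{eq:classes}, the sample of a digit cycle has modulus at most $\frac W{2m-1}+O(\eps)$ if $s=0$. If $s\ne0$, it has sign $-s$ and modulus at least $\frac{3W}{2m+1}-O(\eps)$. These three ranges are more than $2\eps$ apart. Thus the two inputs have the same $s$ in every digit cycle, and hence the same $n$ and the same numbers $M_p$.

By~\eqref{eq:close} and~\eqref{eq:relay}, all state differences are $O(\eps)$. In a digit cycle this implies $\Delta w_\gR=O(\eps)$. The folds of $\gK^\pm$ for the two inputs are at most $14\omega$ apart and $|\Delta w_\gA|\le2\beta$, so~\eqref{eq:law} gives $|\Delta x_\gA|\le15\omega$ for small $\eps$. By~\eqref{eq:compare}, at the fold of $\gA$,
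\begin{equation*}
|\Delta w_\gA|\le\tfrac32a\cdot15\omega<\beta/20.
\end{equation*}
On the other hand, $\Delta w_\gA=s_\gQ\Delta x_\gQ+O(\eps)$. For large $K$ we obtain $|\Delta x_\gQ|<\beta/4$, so the digits agree.

\step{Step 5: Backward estimate.}
Between events, $\Delta w-f$ is now constant. By~\eqref{eq:compare}, after the window of a gate that folds,
\begin{equation}\label{eq:dV}
\Delta V_p=s_pM_p\Delta x_p=-\frac{M_p}{\theta_p}\,\Delta w_p(t_p+x_p).
\end{equation}
A gate of slope $\mu\ge\frac12$ therefore multiplies $\Delta w$ by its factor in~\eqref{eq:factors} plus $O(\eps)$, with an additive error $O(\varrho)$. As the digits agree, $\gQ$ acts like a gate of slope $\frac56$ in digit cycles as well.

Consider consecutive states $v,v'$ between the samples at $i\T$ and $(i+1)\T$, and put $\varphi=|f(i\T)|$. The factor of $\gR$ is bounded away from zero. Hence $\Delta V_\gR$, $\Delta V_{\gD_1}$ and $\Delta V_{\gD_2}$ are $O(|\Delta v|+\varrho)$ in the cycle of $v$. In the cycle of $v'$, it follows from~\eqref{eq:dV} that $\Delta V_{\gK^\pm}$ and $\Delta w_\gE$ are $O(|\Delta v|+\varphi+\varrho)$. The factor of $\gE$ is $O(\eps)$, so passing through $\gE,\gD_1^*,\gB,\gQ,\gD_2^*$ gives
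\begin{equation}\label{eq:forward}
\Delta w_\gA=-\tfrac85\Delta v+O\bigl(\eps(|\Delta v|+\varphi)+\varrho\bigr).
\end{equation}
Going backwards from $v'$, we have $\Delta w_\gR=O(|\Delta v'|+\varrho)$. In a relay cycle $\Delta w_\gA$ obeys the same bound, and~\eqref{eq:forward} yields
\begin{equation*}
\Delta v=O(|\Delta v'|+\eps\varphi+\varrho).
\end{equation*}
In a digit cycle, $|\Delta w_\gA|\le2a|\Delta x_\gA|$ at the fold of $\gA$, and
\begin{equation*}
\Delta w_\gR=\Delta w_\gA+s_\gA\Delta x_\gA-\Delta V_{\gK^+}-\Delta V_{\gK^-}+O(\varrho).
\end{equation*}
Thus $\Delta x_\gA=O(|\Delta v'|+|\Delta v|+\varphi+\varrho)$. For small $\eps$, equation~\eqref{eq:forward} now yields
\begin{equation*}
\Delta v=O\bigl(a(|\Delta v'|+\varphi)+\varrho\bigr).
\end{equation*}
Let $\xi_i\le2\eps$ be the modulus of the difference of the samples at $i\T$. Combining $q-1$ relay cycles with one digit cycle gives the recursion in~\eqref{eq:block}. In the loading cycle, $\Delta w_\gE=f$ and the factors of $\gE$ and $\gR$ are bounded away from zero, which gives the first inequality in~\eqref{eq:block}. Lemma~\ref{lem:block} completes the proof.
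\end{proof}

\section{Comparison of the Modulo Operators}\label{sec:lower}

\subsection{The entropy bound}

The following is the standard counting argument~\cite{KT}, adapted to our notion of error. We write $\sinc t=(\sin t)/t$.

\begin{proposition}\label{prop:entropy}
Let $\OF\ge1$. Every map $Y$ that assigns samples in $[-\lambda,\lambda]$ to the elements of $\G_A$ satisfies
\begin{equation*}
\Err(Y)\ge\frac{2A}{\sqrt{\OF}}\,\lceil\lambda/\eps\rceil^{-\OF-1}.
\end{equation*}
\end{proposition}

\begin{proof}
Let $\tau=(\OF+1)\T$ and $\phi(t)=\sinc(\frac{\pi t}\tau)\sinc(\frac{\pi t}{\tau\,\OF})$. Then $\phi\in\PW_\Omega$. The Cauchy--Schwarz inequality and Poisson summation give $\sum_i|\phi(t-i\tau)|\le\sqrt\OF$. Put $k=\lceil\lambda/\eps\rceil$ and $D=\lfloor k^{\OF+1}\rfloor+1$. Let each of $c_1,\dots,c_n$ run through $D$ equispaced values from $-A/\sqrt\OF$ to $A/\sqrt\OF$. This gives $D^n$ signals $g=\sum_ic_i\phi(\cdot-i\tau)\in\G_A$ with $g(i\tau)=c_i$.

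Split $[-\lambda,\lambda]$ into $k$ cells of length at most $2\eps$. At most $n(\OF+1)+2\Lambda/\T+1$ samples lie within distance $\Lambda$ of $[\tau,n\tau]$. Since $D>k^{\OF+1}$, for large $n$ two of the signals have all these samples in the same cells. At some point $i\tau$ they differ by at least $2A/((D-1)\sqrt\OF)$.
\end{proof}

For $\eps=2^{-B}\lambda$ and $\OF\to\infty$, the front end of Theorem~\ref{thm:general} thus gains at least $B-\log_2C$ bits of accuracy per unit of $\OF$, and no front end gains more than $B$.

\subsection{Transient independent folding points}

We finally show that the dependence of the folding times on the transient is essential.

\begin{theorem}\label{thm:independent}
Let $\Mod$ be either $\Mod_\lambda$, or $\Mod_H$ with a Lipschitz folding function. Let $\OF\ge1$, $0<\eps\le\lambda$ and $L\ge1$. Let $\gamma>0$, and let $d$ be any Lipschitz function with
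\begin{equation}\label{eq:slew}
\gamma A\Omega+\|d'\|_\infty\le L\lambda/\T.
\end{equation}
Then there are $g,\tilde g\in\G_A$ with
\begin{equation*}
\|g-\tilde g\|_\infty\ge c\,A\,\frac{\eps}{\lambda\,(L\cdot\OF)^2}
\end{equation*}
such that all samples of $\Mod(\gamma g+d)$ and $\Mod(\gamma\tilde g+d)$ differ by at most $2\eps$. For $\Mod_H$, this holds for every starting time in $\T\Z$ at which both encoder inputs lie in $(-\lambda,\lambda)$. The constant $c>0$ depends only on $h/\lambda$, $\T/\alpha$ and the shape of $j_\alpha$.
\end{theorem}

\begin{proof}
We treat $\Mod_H$ first and normalize $\lambda=\T=1$. Then $\Gamma=\gamma A\le L\cdot\OF$. Let $\chi(t)=\sinc^2(\Omega t/4)$ and $\psi(t)=\frac12(\chi(t)+\chi(t-1/\Omega))$. We have $0<\psi\le1$, and both $\psi$ and $\psi\chi$ lie in $\PW_\Omega$. For $b,\eta\in[0,\frac12]$ set
\begin{equation*}
g=bA\psi,\qquad\tilde g=g+\eta A\psi\chi.
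\end{equation*}
These signals lie in $\G_A$ and differ by at least $\eta A/2$ at $0$. Denote the encoder inputs by $u_b=d+b\Gamma\psi$ and $\tilde u_b$. Both are $L$-Lipschitz.

Divide each sampling interval into closed intervals $I$ of equal length $\ell\in[c_1\eps/(2L),c_1\eps/L]$, where $c_1$ is a small constant. Call the points of $\pm1+\delta\Z$ \emph{levels}. We say that $b$ is \emph{bad} for $I$ if a level lies in $[\max_Iu_b,\max_I\tilde u_b]$ or in $[\min_Iu_b,\min_I\tilde u_b]$.

With $\chi_I=\max_I\chi$, we have $u_b\le\tilde u_b\le u_{b+\eta\chi_I}$ on $I$. The functions $b\mapsto\max_Iu_b$ and $b\mapsto\min_Iu_b$ are continuous and strictly increasing on $[0,1]$, and each meets at most $2(1+\Gamma/\delta)$ levels. Each such meeting accounts for a set of bad $b$ of measure at most $\eta\chi_I$. Since $\sum_I\chi_I=O(\OF/\ell)$, the set of $b$ that are bad for some $I$ has measure $O(\eta(L\cdot\OF)^2/\eps)$. Choose $\eta=c_2\eps/(L\cdot\OF)^2$ with $c_2$ small. Then $\eta\Gamma\le\eps$, and some $b\in[0,\frac12]$ is bad for no $I$. We fix this $b$.

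Between two folds of $\Mod_H$ the input changes by at least $\min\{h,\delta\}$. For small $c_1$, each $I$ therefore contains at most one fold of each input. Suppose that both inputs enter $I$ with the same signed fold count $n$. An input folds in $I$ with sign $+1$ exactly if its maximum there is at least $1+\delta n$, and with sign $-1$ exactly if its minimum is at most $-1+\delta n$. Since $b$ is not bad, both inputs take the same decision. By induction, their folds have the same signs and lie in the same intervals.

At any time only $O(L)$ transients are unfinished. The outputs therefore differ by at most $\eta\Gamma+O(L\ell)\le2\eps$ if $c_1$ is small.

For $\Mod_\lambda$, replace the intervals $I$ by the sampling points and take the odd integers as levels. If $b$ is not bad, the integer parts agree at every sample, and the outputs differ there by at most $\eta\Gamma$.
\end{proof}

The front ends of Theorems~\ref{thm:general} and~\ref{thm:linear} satisfy~\eqref{eq:slew} with a constant $L$, the latter for $A=\eps/(\alpha\Omega)$. To match their accuracy, $\Mod_H$ and $\Mod_\lambda$ need an input slope that is exponential in $\OF$.

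The dither is needed as well. If $d=0$ and $\eps<\lambda$, the signals $0$ and $\min\{A,\eps/\gamma\}\sinc(\Omega\,\cdot)$ cause no fold and satisfy~\eqref{eq:close}. Under~\eqref{eq:slew} their distance is at least $A\eps/(\lambda L\cdot\OF)$. Table~\ref{tab:comparison} collects these results.

\begin{table}[t]
\caption{Relative worst-case error on $\G_A$ for regular $j_\alpha$, fixed $\T/\alpha>3/2$, $\eps\le\lambda/C$ and $\OF\ge C$. The first three rows assume~\eqref{eq:slew} with a sufficiently large fixed $L$.}
\label{tab:comparison}
\centering
\begin{tabular}{ll}
\toprule
front end&relative error\\
\midrule
$\Mod_\lambda$ or $\Mod_H$, any dither&$\ge c\,(\eps/\lambda)\,\OF^{-2}$\\[0.5ex]
$\Mod_\lambda^{h,j_\alpha}$, no dither&$\ge c\,(\eps/\lambda)\,\OF^{-1}$\\[0.5ex]
$\Mod_\lambda^{h,j_\alpha}$ as in Theorem~\ref{thm:general}&$\le(C\eps/\lambda)^{\OF-C}$\\[0.5ex]
any, with range $[-\lambda,\lambda]$&$\ge2\,\OF^{-1/2}\lceil\lambda/\eps\rceil^{-\OF-1}$\\
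\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Whether the folding times depend on the transient decides how much a slope-limited modulo encoder can resolve under bounded sample noise. If they do not, the worst-case error decays at most polynomially in the oversampling factor. If they do and the transition is regular, an attenuator and a fixed periodic dither give exponential decay with a bounded number of folds per sample. For $\T>\frac32\alpha$ the rate is within a constant number of bits per sample of the entropy bound. With the linear transition and large $\T/\alpha$, the same rate is reached for unattenuated, slope-limited inputs far beyond the threshold.

Our constants are large and have not been optimized. The dither must be synchronous with the sampling clock and has of the order of $\lambda/\eps$ ripples per sampling interval. It remains open
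\begin{itemize}
\item how few bits per sample suffice for exponential accuracy,
\item whether attenuation can be avoided for curved transitions,
\item what the best exponent is when $\T$ is much smaller than $\alpha$,
\item how to compute a consistent reconstruction efficiently, in particular when $j_\alpha$ has to be calibrated from data.
\end{itemize}

\end{document}
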